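# Limits of Parallel and Restart Exploration with Few Checkpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much parallel runs and restarts can raise the probability of reaching a rare state when a discrete-time simulator can be restarted only from $k$ saved states. Any other visited state must be recovered by replay, and every step, new or replayed, is charged to a budget $B$. For arbitrary dynamics and $k=1$, we bound the gain over a single run by a sum of partition numbers, and show that the bound is sharp. For random walks with negative drift under Cramér's condition, and $k=o(B)$, we find the logarithmic asymptotics of the optimal probability of reaching level $x$ whenever $B$ exceeds the critical budget $x/v$ of a single run by a constant factor. If also $kB=o(x^2)$, the optimal gain is $\exp\{(2+o(1))\sqrt{\Gamma^*k(B-x/v)}\}$. Success becomes likely at the sharp threshold $kB\sim x^2/(2V)$. The constants $\Gamma^*$ and $V$ are explicit series, and both results are attained without knowledge of the dynamics.

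## 1. Introduction

When the dynamics of a simulator are unknown, the basic ways to reach a rare state are to try several times and to restart from promising places. Garcia, Bermolen, Jonckheere and Shneer [7] quantified both for random walks and Lévy processes with negative drift. For a target level $x$ and a budget $B$ proportional to $x$, they showed that splitting the budget among $N$ independent runs multiplies the success probability by $N$, as long as each run receives more than a critical budget $x/v$. Restart can do much better. For Brownian motion with drift $-\mu$, restarting from the quasi-stationary law on $(0,x)$ gives a gain of order $Be^{\mu x}$.

These two results use very different resources. The first only starts the simulator from its initial state. The second places it, at no cost, in states that it may never have reached. We ask how far a constant gain can be improved when every state has to be produced by the simulator itself.

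There are two standard ways to return to a visited state: restore a saved copy, or replay the trajectory with the same seeds. Both are discussed for Go-Explore by Ecoffet et al. [5], who report that restoring instead of replaying saved at least an order of magnitude in simulated steps. We therefore keep track of two resources:

- the **budget** $B$, which counts all simulated steps, including replayed ones;
- the **number of checkpoints** $k$, which counts all states ever saved, including the initial one.

The closest earlier analyses do not charge for returning. Luby, Sinclair and Zuckerman [10] optimize independent restarts from the initial state. "Go with the winners" [2] copies states freely. Karp and Pearl [8], Aldous [1] and Pemantle [11] study the search for high nodes of a branching random walk at unit cost per node. In our setting the cost of a return grows with the depth, which changes both the order of the answer and the optimal strategy.

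We borrow several ideas. The union bound in Theorem 1 is related to the one used for state restoration in interactive proofs [3], where restoring is free and the count is a binomial coefficient. Our strategy uses finite look-ahead, as in [8]. Its analysis uses Spitzer's identity [12] and the change of measure from the Gärtner–Ellis theorem [4].

### Problem statement and contributions

We maximize the probability of reaching the target over all adaptive strategies, with any number of interleaved runs. Item 1 holds for every discrete-time process. Items 2–4 concern random walks under Cramér's condition, with $k=o(B)$.

1. **A universal ceiling.** For $k=1$, the gain over a single run is at most $\exp\{(\pi\sqrt{2/3}+o(1))\sqrt B\}$. The constant cannot be lowered. A similar bound holds with $kB$ in place of $B$ when $k=o(B)$.

2. **The optimal exponent.** For budgets exceeding $x/v$ by a constant factor, we determine the logarithm of the optimal success probability up to $o(\sqrt{kB})$. One strategy, which knows only $B$ and $k$, attains it for every walk. At a linear budget and $k=1$, the constant gain of [7] thus improves to $e^{\Theta(\sqrt x)}$, and no further. An exponential gain at a linear budget requires order $x$ checkpoints.

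3. **A second phase transition.** The optimal success probability passes from exponentially small to nearly one as $kB/x^2$ crosses an explicit constant.

4. **Rigidity of the first phase transition.** The critical budget $x/v$ cannot be lowered to first order. For $k=1$ it can be lowered by order $x^{2/3}$, and we find the constant.

### Organization of the paper

Section 2 defines the model and the strategy, and Section 3 states the results. Section 4 proves the universal bound. Section 5 proves the formula for the optimal exponent, and Section 6 treats the two phase transitions.

## 2. Exploration strategies

### 2.1. Replay and checkpoints

Let $Z=(Z(n))_{n\ge0}$ have a deterministic initial state and be generated from i.i.d. inputs, $Z(n)=f_n(U_1,\dots,U_n)$. We make no Markov assumption.

Consider the tree of finite words $u=(u_1,\dots,u_n)$ of nonnegative integers, and write $|u|=n$. Give each non-root node an independent input, and let $Z_u$ be the state computed from the inputs on the path to $u$. Every fixed branch then carries a copy of $Z$. The labels act as seeds: repeating them repeats the trajectory, and changing one gives an independent continuation. In particular, a good random input cannot be transplanted to another node.

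Initially the root is the only visited node and the only checkpoint. A *strategy* makes three kinds of moves.

- **Open** a new run at a checkpoint. This is free.
- **Step** one run to a child of its current node, at cost $1$. The child is either already visited (a *replay*) or the unvisited child with the smallest label (a *fresh step*).
- **Save** the current node of a run as a checkpoint. This is free.

The total cost is at most $B$. At most $k$ nodes, including the root, are ever checkpoints, so $k$ counts saved states and not memory slots. Runs may be suspended, resumed or abandoned at will. Decisions may depend on the states at all visited nodes, on independent randomness and on the law of $Z$. The strategy *succeeds* if it visits a node whose state lies in the target set.

The parallel strategy of [7] is the special case with $k=1$ and no replay. Splitting and Fleming–Viot schemes also fit the model, each copy being made by replay or by saving. Restart from an externally supplied measure, as in [7], lies outside it.

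### 2.2. The countdown strategy

Suppose now that $Z$ is real-valued. A *stage* with parameters $L\in\mathbb N$ and $\alpha>0$ starts at a checkpoint and maintains an *anchor*, initially that checkpoint. Put $J=\lfloor L^{2/3}\rfloor$ and $R=\lfloor L^{1/6}\rfloor$. For $j=J,J-1,\dots,1$:

1. Open a run at the checkpoint and replay to the anchor.
2. Make $R$ fresh steps, with displacements $Z_j(0)=0,Z_j(1),\dots,Z_j(R)$ from the anchor.
3. Let $\ell_j$ be the first $n\in\{0,\dots,R\}$ maximizing $Z_j(n)-\alpha jn$. Advance the anchor by $\ell_j$ steps along this run.

Finally, replay once more to the anchor. The segment chosen at index $j$ is replayed exactly $j$ times. The stage therefore gains height $Y$ at cost $W+JR$, where

$$Y=\sum_{j=1}^J Z_j(\ell_j),\qquad W=\sum_{j=1}^J j\ell_j .$$

The *countdown strategy* with parameters $\beta\in(0,1)$ and $a>0$ performs $k$ stages with $L=\lceil\beta B/k\rceil$ and $\alpha=a/\sqrt L$. After each stage but the last, it saves the anchor and starts the next stage there. After the last stage it continues from the anchor with fresh steps. It stops whenever the budget runs out.

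In the *randomized* countdown strategy, $\beta$ is uniform on $(0,1)$ and $a$ is an independent standard exponential variable.

## 3. Main results

### 3.1. Arbitrary dynamics

Let $\tau$ be the hitting time of the target by $Z$. Let $p(j)$ be the number of partitions of $j$, with $p(0)=1$.

**Theorem 1.**

*(i) For $k=1$, every strategy succeeds with probability at most*
$$\sum_{j=0}^B p(j)\,\mathbb P(\tau\le B-j).$$

*(ii) For $1\le k\le B$, every strategy succeeds with probability at most*
$$(eB/k)^k\;\mathbb E\Big[e^{\pi\sqrt{2k(B-\tau)/3}};\ \tau\le B\Big].$$

*(iii) Let $1\le n\le B\le 2n$. There are Markov chains with $\tau\in\{n,\infty\}$ for which the ratio of the optimal success probability with $k=1$ to the bound in (i) is arbitrarily close to $1$.*

In particular, suppose that $k=o(B)$ and $\gamma=\mathbb P(\tau\le B)\to0$. A success probability bounded away from zero then requires
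$$kB\ge\Big(\frac{3}{2\pi^2}-o(1)\Big)\log^2\frac1\gamma,$$
whatever the state space and the dynamics.

### 3.2. The optimal exponent for a random walk

From now on $Z(n)=X_1+\dots+X_n$ has i.i.d. increments that are not identically zero, and $\psi(\lambda)=\log\mathbb Ee^{\lambda X_1}$. We assume Cramér's condition:

$$\text{there is }\lambda^*>0\text{ such that }\psi(\lambda^*)=0\text{ and }\psi\text{ is finite near }\lambda^*. \tag{C}$$

Put $v=\psi'(\lambda^*)>0$, $\sigma^2=\psi''(\lambda^*)$ and $\tau(x)=\inf\{n:Z(n)\ge x\}$. Let $P_k(x,B)$ be the supremum of the success probability over all strategies, for the target $[x,\infty)$. In asymptotic statements, $B$ and $k$ are functions of $x\to\infty$.

With $\phi(t)=e^t-1-t$, define

$$\Gamma(\theta)=\sum_{n\ge1}\frac{\mathbb E\,\phi(\theta Z(n)^+)}{n^2},\qquad \Gamma^*=\Gamma(\lambda^*),\qquad V=\sum_{n\ge1}\frac{\mathbb E\,[(Z(n)^+)^2]}{n^2}.$$

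Since $\phi(t^+)<e^t$, we have $0<\Gamma^*<\pi^2/6$. Thus $\Gamma$ is a power series with nonnegative coefficients that converges on $[0,\lambda^*]$. Its first term is $V\theta^2/2$.

**Theorem 2.** *Assume (C). For all $x,B,k$ and all $\theta\in[0,\lambda^*]$,*

$$P_k(x,B)\le\big(e(1+B/k)\big)^k\exp\big\{2\sqrt{kB\,\Gamma(\theta)}-\theta x\big\}. \tag{1}$$

*If $k=o(B)$ and $\liminf vB/x>1$, then*

$$\log P_k(x,B)=\min_{0\le\theta\le\lambda^*}\Big\{2\sqrt{k(B-x/v)\,\Gamma(\theta)}-\theta x\Big\}+o\big(\sqrt{kB}\big). \tag{2}$$

*The success probability of the randomized countdown strategy also satisfies (2).*

**Corollary 1 (Optimal gain).** *Assume (C), $k=o(B)$, $\liminf vB/x>1$ and $kB=o(x^2)$. Then*

$$\frac{P_k(x,B)}{\mathbb P(\tau(x)\le B)}=\exp\Big\{(2+o(1))\sqrt{\Gamma^*\,k\,(B-x/v)}\Big\}.$$

A successful trajectory needs about $x/v$ steps. Independent runs spend the surplus $B-x/v$ on a few more attempts. The countdown strategy spends it on selecting the steps just after each checkpoint, where replay is cheap.

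**Example 1 (Birth-and-death walks).** Let $X_1=1$ with probability $p<1/2$, and $X_1=-1$ otherwise. Then $e^{\lambda^*}=(1-p)/p$, and
$$\mathbb E\phi(\lambda^*Z(n)^+)\ge(1-p)^n-p^n(1+n\lambda^*)\longrightarrow1\qquad(p\to0).$$
Hence $\Gamma^*\to\pi^2/6$. By Corollary 1, applied with $x\ll B\ll x^2/k$, the constant $\pi\sqrt{2/3}$ in Theorem 1(ii) cannot be lowered even for these walks.

### 3.3. Two phase transitions

**Theorem 3.** *Assume (C) and $k=o(B)$.*

*(i) If $\limsup kB/x^2<1/(2V)$, then $P_k(x,B)\le e^{-cx}$ for some $c>0$ and all large $x$.*

*(ii) If $\liminf kB/x^2>1/(2V)$, the countdown strategy with $a=\sqrt{V/2}$ and $\beta$ close enough to $1$ succeeds with probability tending to $1$. The value of $V$ may be replaced by an estimate obtained from $o(B)$ preliminary steps.*

**Example 2 (Normal increments).** Sample a Brownian motion with fixed drift $-\mu<0$ at mesh $h$. With $\xi$ standard normal,
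$$V=h\sum_{n\ge1}\frac1n\,\mathbb E\big[((\xi-\mu\sqrt{nh})^+)^2\big]=\frac h2\log\frac1h+O(h)\qquad(h\to0).$$
The critical amount of simulated time is $hB\sim x^2/\{k(\log(1/h)+O(1))\}$. Its coefficient vanishes with $h$, so the restriction to discrete time matters.

The last result concerns the transition at $B=x/v$ found in [7].

**Theorem 4.** *Assume (C).*

*(i) Let $\psi$ be finite near some $\lambda>\lambda^*$, let $B\sim x/\psi'(\lambda)$, and let $k=o(B)$. Then $\log P_k(x,B)=\log\mathbb P(\tau(x)\le B)+o(x)$.*

*(ii) If $B=x/v+(\omega+o(1))x^{2/3}$ with $\omega\in\mathbb R$, then*

$$x^{-1/3}\log\big(e^{\lambda^*x}P_1(x,B)\big)\longrightarrow\Psi(\omega):=\min_{r>0}\Big\{\omega r+\frac{\Gamma^*}{r}+\frac{\sigma^2r^2}{2v^3}\Big\}.$$

The function $\Psi$ changes sign at $\omega_0=-3(\Gamma^*\sigma^4/16)^{1/3}/v^2$. For $k=1$, the least budget that gives success probability $e^{-\lambda^*x}$ is therefore $x/v+(\omega_0+o(1))x^{2/3}$.

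**Remark.** Some restriction on $k$ is necessary. With unlimited checkpoints one can save after every positive step and discard every other step. This reaches $x$ with a budget of about $x/\mathbb EX_1^+$.

## 4. Proof of Theorem 1

At any moment, let $d(u)$ be the distance from $u$ to the nearest checkpoint among $u$ and its ancestors. A *branching* is a fresh step from a node $u$ to a child with label at least $1$. Its *price* is the value of $d(u)$ at that moment.

**Lemma 1.** *The cost of any strategy is at least the number of visited non-root nodes plus the sum of the prices of its branchings.*

**Proof of Theorem 1.** Suppose that $u=(u_1,\dots,u_n)$ is visited. Let $\mathcal C$ be the set of depths of those strict ancestors of $u$ that are eventually checkpoints, and put $r_i=i-\max\{t\in\mathcal C:t<i\}$.

At least $n+\sum_i u_i$ non-root nodes are visited. At the ancestor of depth $i-1$ there are at least $u_i$ branchings, each of price at least $r_i-1$. Lemma 1 gives

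$$\sum_{i=1}^n r_iu_i\le B-n. \tag{3}$$

On success, some visited node $u$ is the first node of its branch in the target. For a fixed word $u$, being first in the target has probability $\mathbb P(\tau=|u|)$. It remains to count the words allowed by (3).

(i) Here $r_i=i$. A word with $\sum_i iu_i=j$ encodes a partition of $j$, with $u_i$ parts equal to $i$. The success probability is thus at most $\sum_{n\le B}\mathbb P(\tau=n)\sum_{j\le B-n}p(j)$, which is the stated bound.

(ii) There are at most $\sum_{i\le k}\binom Bi\le(eB/k)^k$ choices of $\mathcal C$. For each of them, every positive integer occurs at most $k$ times among the $r_i$. For any $\kappa>0$, the number of solutions of (3) is at most

$$e^{\kappa(B-n)}\prod_{r\ge1}(1-e^{-\kappa r})^{-k}\le\exp\Big\{\kappa(B-n)+\frac{k\pi^2}{6\kappa}\Big\},$$

because $\int_0^\infty-\log(1-e^{-t})\,dt=\pi^2/6$. Optimize over $\kappa$ and sum over $n$.

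(iii) Take a chain that moves from $i-1$ to $i$ with probability $\varepsilon$ and is otherwise absorbed in a cemetery. It starts at $0$ and the target is $n$. After each failure at step $i$, replay the first $i-1$ steps and try again. If step $i$ fails $u_i$ times, the total cost is $n+\sum_i iu_i$. The success probability is
$$\varepsilon^n\sum_{u:\ \sum iu_i\le B-n}(1-\varepsilon)^{\sum u_i}.$$
Since $B-n\le n$, this is asymptotic to $\varepsilon^n\sum_{j\le B-n}p(j)$ as $\varepsilon\to0$. That is the bound in (i). ∎

### 4.1. Proof of the auxiliary lemma

Fix a visited non-root node $z$. Let $\mathcal A_z$ consist of $z$ and those visited strict descendants $y$ with the following property: when $y$ was first visited, no node on the path from $z$ to the parent of $y$, endpoints included, was a checkpoint.

If $y\ne z$ belongs to $\mathcal A_z$, so do its parent and its siblings with smaller labels. Hence $\mathcal A_z$ is a tree. Its number of leaves is one plus the number of nodes of $\mathcal A_z\setminus\{z\}$ created by branchings.

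The run that first visited a node of $\mathcal A_z$ was opened at a strict ancestor of $z$, so it made a step into $z$. A run follows a single branch, so distinct leaves correspond to distinct runs. The number of steps into $z$ is therefore at least the number of leaves of $\mathcal A_z$.

Now sum over $z$. A node created by a branching of price $d$ lies in $\mathcal A_z\setminus\{z\}$ for exactly $d$ nodes $z$. ∎

## 5. Proof of Theorem 2

### 5.1. Preliminaries

We use Spitzer's identity in the following form ([12]; see also [6, Ch. XVIII]). If a random walk $S$ drifts to $-\infty$, then $\sup_{n\ge0}S_n$ is compound Poisson, with jump measure $\sum_{n\ge1}n^{-1}\mathbb P(S_n\in dy)$ on $(0,\infty)$. Consequently,

$$\log\mathbb Ee^{\sup_nS_n}=\sum_{n\ge1}\frac{\mathbb Ee^{S_n^+}-1}{n},\qquad \mathbb E\sup_nS_n=\sum_{n\ge1}\frac{\mathbb ES_n^+}{n}. \tag{4}$$

For $\theta>0$ and $\eta>\psi(\theta)$, put
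$$H(\theta,\eta)=\log\mathbb E\exp\sup_{n\ge0}\{\theta Z(n)-\eta n\}.$$
This is nonnegative and nonincreasing in $\eta$. From (4) and $e^{t^+}-1\le e^t$,

$$H(\theta,\eta)\le-\log\big(1-e^{\psi(\theta)-\eta}\big). \tag{5}$$

Integrating (4) term by term gives, for $\kappa\ge\max(\psi(\theta),0)$,

$$\int_\kappa^\infty H(\theta,\eta)\,d\eta=\sum_{n\ge1}\frac{\mathbb E\,\phi\big((\theta Z(n)-\kappa n)^+\big)}{n^2}. \tag{6}$$

For $\theta\le\lambda^*$ and $\kappa=0$, the right side is $\Gamma(\theta)$.

Write $g=2\sqrt\Gamma$. The power series for $\Gamma$ shows that $g$ is continuous on $[0,\lambda^*]$ and smooth on $(0,\lambda^*)$. It also gives $g'>0$, $g'(0+)=\sqrt{2V}$ and $g(\theta)-\theta g'(\theta)\le0$.

We need three lemmas. The first contains all our upper bounds for random walks.

**Lemma 2.** *For $\theta>0$ and $\kappa>\max(\psi(\theta),0)$,*

$$P_k(x,B)\le\big(e(1+B/k)\big)^k\exp\Big\{\kappa B-\theta x+k\sum_{j\ge1}H(\theta,j\kappa)\Big\}.$$

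**Lemma 3.** *Let $\theta\in(0,\lambda^*)$ and $\delta>0$. There is a compact interval $I\subset(0,\infty)$ of positive length such that, for all large $L$ and all $\alpha$ with $\alpha\sqrt L\in I$, a stage satisfies*

$$\mathbb P\Big(W+JR\le L,\ Y\ge(g'(\theta)-\delta)\sqrt L\Big)\ge\exp\big\{(g(\theta)-\theta g'(\theta)-\delta)\sqrt L\big\}.$$

**Lemma 4.** *For $\delta>0$ there is $c>0$ such that, for all large $x$ and all $0\le y\le x$,*

$$ce^{-\lambda^*y}\le\mathbb P\big(\tau(y)\le(1+\delta)x/v\big)\le\mathbb P(\tau(y)<\infty)\le e^{-\lambda^*y}.$$

### 5.2. Proof of Theorem 2 and Corollary 1

For $0<\theta\le\lambda^*$, monotonicity and (6) give $\sum_{j\ge1}H(\theta,j\kappa)\le\Gamma(\theta)/\kappa$. Lemma 2 with $\kappa=\sqrt{k\Gamma(\theta)/B}$ proves (1). The case $\theta=0$ is trivial.

For (2), put $D=B-x/v$ and $s=\sqrt{kD}$. By assumption $D\asymp B$ and $k\log(e(1+B/k))=o(s)$. Passing to subsequences, we may assume that $x/s\to z\in[0,\infty]$. If $z=\infty$, continuity of $g$ shows that the minimum in (2) equals

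$$sg(\lambda^*)-\lambda^*x+o(s). \tag{7}$$

**Upper bound.** If $z<\infty$, then $x=O(\sqrt{kB})=o(B)$. So $D\sim B$, and (1) suffices.

For $z=\infty$ we take $\theta$ slightly above $\lambda^*$. For small $\kappa>0$, define $\theta_\kappa>\lambda^*$ by $\psi(\theta_\kappa)=\kappa-\kappa^3$. Then
$$\theta_\kappa=\lambda^*+\frac\kappa v-\frac{\sigma^2\kappa^2}{2v^3}+O(\kappa^3),$$
and by monotonicity
$$\kappa\sum_{j\ge1}H(\theta_\kappa,j\kappa)\le\kappa H(\theta_\kappa,\kappa)+\int_\kappa^\infty H(\theta_\kappa,\eta)\,d\eta .$$
As $\kappa\to0$, the first term on the right tends to $0$ by (5). The second tends to $\Gamma^*$ by (6) and dominated convergence, since each expectation in (6) is at most $1$. Lemma 2 now gives, for all $x,B,k$,

$$\log P_k(x,B)+\lambda^*x\le\kappa D+\frac k\kappa\big(\Gamma^*+o(1)\big)+x\kappa^2\Big(\frac{\sigma^2}{2v^3}+o(1)\Big)+k\log\big(e(1+B/k)\big), \tag{8}$$

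where the $o(1)$ terms depend only on $\kappa\to0$. Choose $\kappa=\sqrt{k\Gamma^*/D}$. Since $x=O(D)$, we have $x\kappa^2=o(s)$. The right side of (8) is then $sg(\lambda^*)+o(s)$, which matches (7).

**Lower bound.** Let $P$ be the success probability of the randomized countdown strategy. Fix $\theta\in(0,\lambda^*)$ and a small $\delta\in(0,g'(\theta))$, and take $I$ from Lemma 3. The event
$$\{a\in I,\quad(1-3\delta)D\le\beta B\le(1-2\delta)D\}$$
has probability bounded away from zero. On this event $L\to\infty$ and, for large $x$,
$$kL\le(1-\delta)D,\qquad(1-3\delta)s\le k\sqrt L\le s.$$

Given $(a,\beta)$, the stages are independent. All $k$ of them satisfy the event in Lemma 3 with probability at least $\exp\{(g(\theta)-\theta g'(\theta)-\delta)s\}$. In that case the anchor has height at least $(g'(\theta)-\delta)(1-3\delta)s$, and at least $x/v+\delta D$ steps remain.

Since $\liminf D/x>0$, Lemma 4 applies to the final run. Letting $\delta\downarrow0$, we obtain for every fixed $\theta\in(0,\lambda^*)$

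$$\log P\ge s\big(g(\theta)-\theta g'(\theta)\big)-\lambda^*\big(x-sg'(\theta)\big)^+-o(s). \tag{9}$$

As $g'$ is continuous, one of the following three cases occurs.

*Case I: $g'(\theta)=z$ for some $\theta\in(0,\lambda^*)$.* Then (9) gives $\log P\ge sg(\theta)-\theta x-o(s)$.

*Case II: $g'<z$ on $(0,\lambda^*)$.* This includes $z=\infty$. Since $(\lambda^*-\theta)g'(\theta)\ge0$, (9) gives $\log P\ge sg(\theta)-\lambda^*x-o(s)$. Let $\theta\uparrow\lambda^*$.

*Case III: $g'>z$ on $(0,\lambda^*)$.* The positive part in (9) vanishes for large $x$. Letting $\theta\downarrow0$ gives $\log P\ge-o(s)$.

In each case $\log P\ge sg(\theta_0)-\theta_0x-o(s)$ for some $\theta_0\in[0,\lambda^*]$. This proves (2). Corollary 1 follows from (2), (7) and Lemma 4. ∎

### 5.3. Proofs of auxiliary lemmas

**Proof of Lemma 2.** Put $\epsilon=k/B$ and define
$$C_j=\exp\sum_{i=1}^jH(\theta,i\kappa),\qquad w(d)=\sum_{j\ge0}C_j\,e^{-j(\kappa d+\epsilon)},$$
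with $C_0=1$. By (5), $C_j$ increases to a finite limit $C_\infty$. Hence

$$1\le w(d)\le w(0)\le\frac{C_\infty}{1-e^{-\epsilon}}\le C_\infty(1+B/k). \tag{10}$$

Bounding the supremum of a sum by the sum of the suprema, we get

$$\mathbb E\sup_{n\ge0}e^{\theta Z(n)-\kappa n}w(d+n)\le\sum_{j\ge0}C_j\,e^{-j(\kappa d+\epsilon)}e^{H(\theta,(j+1)\kappa)}=\sum_{j\ge0}C_{j+1}e^{-j(\kappa d+\epsilon)}\le e^{\kappa d+\epsilon}w(d). \tag{11}$$

Call a node a *head* if its last label is at least $1$, or if it is the first child of the root. Heads are first visited by branchings, except for the first child of the root, to which we give price $0$. The *ray* of a head $y$ is the sequence $y,y0,y00,\dots$. The rays partition the non-root nodes.

Enlarge the filtration by revealing all increments on a ray when its head is first visited. The root is revealed from the start. Every visited node is revealed, so the strategy remains adapted, and unrevealed rays are independent of the past. Define
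$$F=\sup_{u\text{ revealed}}e^{\theta Z_u-\kappa|u|}\,w(d(u)).$$
Initially $F=w(0)$. Only two kinds of moves change $F$.

- *A save* multiplies $F$ by at most $w(0)$, by (10).
- *A first visit to a head,* from a node $u$ with $d(u)=d$, reveals an independent copy $Z'$ of the walk, attached at $u$. The weight of $u$ is at most $F$. So $F$ is multiplied by at most $\sup_{n\ge0}e^{\theta Z'(n)-\kappa n}w(d+n)/w(d)$. By (11), this factor has conditional mean at most $e^{\kappa d+\epsilon}$.

After any move, let $k'$ be the number of checkpoints, $h$ the number of visited heads, and $\Pi$ the sum of their prices. We have shown that
$$F\,e^{-\kappa\Pi-\epsilon h}\,w(0)^{-k'}$$
is a nonnegative supermartingale starting from $1$.

On success, some visited $u$ has $Z_u\ge x$. By Lemma 1, $|u|+\Pi\le B$. Also $h\le B$ and $k'\le k$. The final value of the supermartingale is then at least $e^{\theta x-\kappa B-k}w(0)^{-k}$. Markov's inequality and (10) finish the proof. ∎

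**Proof of Lemma 3.** Choose $\epsilon>0$ with $g'(\theta)/(1+2\epsilon)>g'(\theta)-\delta$, and let
$$I=\big\{b\sqrt{\Gamma(\theta)}/\theta:\ 1+\epsilon\le b\le1+2\epsilon\big\}.$$
Put $\kappa=\theta\alpha$. By compactness, it suffices to consider sequences $L\to\infty$ along which $\kappa\sqrt L\to b\sqrt{\Gamma(\theta)}$ for some $b\in[1+\epsilon,1+2\epsilon]$.

For $t\in(0,\lambda^*)$ and $c>0$, set
$$K(t,c)=\sum_{j=1}^J\log\mathbb E\exp\max_{0\le n\le R}\{tZ(n)-c\kappa jn\}.$$
We claim that

$$\kappa K(t,c)\to\Gamma(t)/c. \tag{12}$$

The upper bound follows from monotonicity and (6). For the lower bound, replace $R$ by a fixed $R_0$, keep only the terms with $c\kappa j\le A$, and pass to the limit in the Riemann sum. This is allowed because $R\to\infty$ and $\kappa J\to\infty$. Then let $A,R_0\to\infty$, using monotone convergence and (6).

The walks $Z_j$ are independent, so

$$\log\mathbb Ee^{tY-c\kappa W}\le K(t,c),\qquad\text{with equality at }(t,c)=(\theta,1). \tag{13}$$

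Equality holds there because $\ell_j$ maximizes $\theta Z_j(n)-\kappa jn$. Define a probability measure by $d\tilde{\mathbb P}=e^{\theta Y-\kappa W-K(\theta,1)}d\mathbb P$. By (12) and (13),
$$\limsup\ \kappa\log\tilde{\mathbb E}\,e^{(t-\theta)Y-(c-1)\kappa W}\le\Gamma(t)/c-\Gamma(\theta).$$
The right side vanishes at $(\theta,1)$ and is differentiable there. Apply Chernoff's bound with $c=1$ and $t$ on either side of $\theta$, and then with $t=\theta$ and $c$ on either side of $1$. This gives
$$\kappa Y\to\Gamma'(\theta),\qquad\kappa^2W\to\Gamma(\theta)\qquad\text{in }\tilde{\mathbb P}\text{-probability}.$$

Equivalently, $Y/\sqrt L\to g'(\theta)/b$ and $W/L\to b^{-2}<1$. Since $JR=o(L)$, the event in the lemma has $\tilde{\mathbb P}$-probability tending to $1$. Moreover, in $\tilde{\mathbb P}$-probability,
$$\frac1{\sqrt L}\log\frac{d\mathbb P}{d\tilde{\mathbb P}}\to\frac{2\Gamma(\theta)-\theta\Gamma'(\theta)}{b\sqrt{\Gamma(\theta)}}=\frac{g(\theta)-\theta g'(\theta)}b\ge g(\theta)-\theta g'(\theta).$$
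Changing the measure back proves the lemma. ∎

**Proof of Lemma 4.** Let $\mathbb P^*$ be the law under which the increments are tilted by $e^{\lambda^*X}$, and let $O_y=Z(\tau(y))-y\ge0$. For every $n$,
$$\mathbb P(\tau(y)\le n)=e^{-\lambda^*y}\,\mathbb E^*\big[e^{-\lambda^*O_y};\ \tau(y)\le n\big].$$
This gives the upper bound.

Under $\mathbb P^*$ the increments have mean $v>0$, and Lorden's inequality [9] gives $\sup_{y\ge0}\mathbb E^*O_y\le\mathbb E^*[(X_1^+)^2]/v$. So there is $A$ with $\mathbb P^*(O_y\le A)\ge3/4$ for all $y$. Also $\tau(y)\le\tau(x)$, and $\mathbb P^*(\tau(x)\le(1+\delta)x/v)\to1$ by the law of large numbers. The lower bound follows with $c=e^{-\lambda^*A}/2$. ∎

## 6. Proof of Theorems 3 and 4

**Proof of Theorem 3.** (i) We have $g(\theta)/\theta\to\sqrt{2V}$ as $\theta\downarrow0$. For a small fixed $\theta$, the exponent in (1) is therefore at most $-2cx$ for some $c>0$ and all large $x$. The prefactor is $e^{o(\sqrt{kB})}=e^{o(x)}$.

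(ii) Consider one stage with $L\to\infty$ and $\alpha\sqrt L\to\sqrt{V/2}$. For $t>0$,
$$\alpha\,\mathbb E[tY-\alpha W]\le\alpha\sum_{j=1}^J\mathbb E\max_{0\le n\le R}\{tZ(n)-\alpha jn\},$$
with equality at $t=1$. By the argument for (12) and the second identity in (4), the right side converges to
$$\int_0^\infty\sum_{n\ge1}\frac{\mathbb E(tZ(n)-\eta n)^+}{n}\,d\eta=\frac{t^2V}2 .$$
Subtracting the case $t=1$ gives $(t-1)\alpha\mathbb EY\le(t^2-1)V/2+o(1)$. Letting $t\to1$ from both sides, we get $\alpha\mathbb EY\to V$, and then $\alpha^2\mathbb EW\to V/2$. Hence
$$\mathbb EY\sim\sqrt{2VL},\qquad\mathbb EW\sim L.$$

By Lemma 4, $M=\sup_nZ(n)$ has moments of all orders. The definition of $\ell_j$ gives $0\le\alpha j\ell_j\le Z_j(\ell_j)$, and the last variable is stochastically dominated by $M$. Therefore
$$\operatorname{Var}Y\le J\,\mathbb EM^2=o(L),\qquad\operatorname{Var}W\le J\,\mathbb EM^2/\alpha^2=o(L^2).$$

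The $k$ stages are i.i.d. By Chebyshev's inequality, with probability tending to $1$ they cost $(1+o(1))\beta B$ in total and gain height $(1+o(1))\sqrt{2V\beta kB}$. For $\beta<1$ close enough to $1$, the cost is below $B$ and the height exceeds $x$.

To estimate $V$, make $m=\lfloor B^{1/3}\rfloor$ independent runs of length $m$ and average $\sum_{n\le m}(Z(n)^+/n)^2$ over them. This sum has mean tending to $V$ and is at most $\pi^2M^2/6$, so the average converges to $V$ in probability. It is independent of the later fresh steps, and the argument above used only $a\to\sqrt{V/2}$. ∎

**Proof of Theorem 4.** (i) Apply Lemma 2 with $\theta=\lambda$ and a fixed $\kappa>\psi(\lambda)$. The series converges by (5), so $\log P_k(x,B)\le\kappa B-\lambda x+o(x)$. Let $\kappa\downarrow\psi(\lambda)$. In the other direction, Cramér's theorem gives
$$P_k(x,B)\ge\mathbb P(\tau(x)\le B)\ge\mathbb P(Z(B)\ge x)=e^{\psi(\lambda)B-\lambda x+o(x)}.$$

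(ii) The upper bound is (8) with $k=1$ and $\kappa=rx^{-1/3}$.

For the lower bound, let $r$ attain the minimum defining $\Psi(\omega)$. Put $l=\Gamma^*/r^2$ and $q=\sigma^2r/v^3$. The first-order condition reads $\omega=l-q$, and hence
$$\Psi(\omega)=2\sqrt{\Gamma^*l}-\frac{v^3q^2}{2\sigma^2}.$$

Fix $\theta\in(0,\lambda^*)$ and $\delta>0$. Perform one stage as in Lemma 3, with $L=\lfloor lx^{2/3}\rfloor$. On the event of that lemma, it suffices for the final run to gain height $y$ in $n$ steps, where
$$y=x-(g'(\theta)-\delta)\sqrt L,\qquad n=B-L=x/v-(q+o(1))x^{2/3}.$$

Tilt the increments by the parameter $t$ with $\psi'(t)=y/n$. Since $t\to\lambda^*$, the tilted variance is bounded away from zero and the tilted third absolute moment is bounded. By the Berry–Esseen theorem, there is a constant $A$ such that $\{0\le Z(n)-y\le A\}$ has tilted probability at least $n^{-1/2}$ for large $n$. Thus

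$$\log\mathbb P(Z(n)\ge y)\ge n\psi(t)-ty-O(\log x)=-\lambda^*y-(1+o(1))\frac{(y-vn)^2}{2\sigma^2n}=-\lambda^*y-\Big(\frac{v^3q^2}{2\sigma^2}+o(1)\Big)x^{1/3}.$$

Combining this with Lemma 3 and $(\lambda^*-\theta)g'(\theta)\ge0$, we obtain
$$\liminf x^{-1/3}\log\big(e^{\lambda^*x}P_1(x,B)\big)\ge\big(g(\theta)-(1+\lambda^*)\delta\big)\sqrt l-\frac{v^3q^2}{2\sigma^2}.$$
Let $\delta\downarrow0$ and then $\theta\uparrow\lambda^*$. ∎

## 7. Conclusion

When returns must be paid for by replay and checkpoints are few, the logarithm of the gain from any exploration strategy is at most of order $\sqrt{kB}$, for any discrete-time dynamics. For random walks under Cramér's condition, we found the exact constant and a model-free strategy that attains it.

Three questions remain open here: the lower-order terms in (2), the exact trade-off when $k$ is a small fixed fraction of $B$, and the analogue of $\Gamma$ for state-dependent dynamics.
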